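\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{Theorem}{\textbf{Theorem}}
\newtheorem{Lemma}{\textbf{Lemma}}
\newtheorem{Corollary}{\textbf{Corollary}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\CN}{\mathcal{CN}}

\begin{document}

\title{Secret Bits per Echoed Bit: An Exact Formula for Probing Channels with Independent Noises}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Echoing encrypted probes gives a positive secrecy rate against a stronger eavesdropper, but it consumes a return link. This paper determines the largest number of secret bits per return bit for every memoryless probing channel whose outputs at Bob and Eve are conditionally independent. Probing may be adaptive, and forward public discussion is free. The answer depends on one single-letter constant $\Lambda$: a public return bit is worth $\Lambda-1$ key bits or $1-1/\Lambda$ message bits, and a secure return bit is worth $\Lambda$ key bits. These values are upper bounds at every return rate, and one round trip approaches them as the return rate per probe tends to zero. For a Gaussian channel with a stronger Eve, $\Lambda=\texttt{SNR}_E/(\texttt{SNR}_E-\texttt{SNR}_B)$. For that channel we also bound the public-link capacities at all return rates, within a factor that tends to one as Eve's SNR grows. Finally, a Gaussian return link of unlimited bandwidth, whose input Eve sees exactly, attains the unlimited-discussion key capacity $\xi$ as soon as its own capacity reaches $\xi$. This last scheme uses an exponentially long forward message.
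\end{abstract}

\section{Introduction}

One-way transmission yields no secrecy when Eve's channel is less noisy than Bob's \cite{Wyner,CK}. Maurer \cite{Maurer} and Ahlswede and Csisz\'ar \cite{AC} (MAC) showed that public discussion removes this obstacle. Suppose that Alice sends $X$, and that Bob and Eve receive conditionally independent outputs $Y$ and $Z$. With unlimited discussion, the secret-key capacity is
\begin{equation}\label{eq:xi}
\xi=\sup_{P_X}I(X;Y|Z).
\end{equation}
Hua's scheme of secret-message transmission by echoing encrypted probes (STEEP) \cite{Hua} reaches this rate on Gaussian and binary symmetric channels in one round trip. Alice sends random probes, and Bob returns his observations with a secret added to them.

The analysis in \cite{Hua} assumes a return channel far better than the probing channel. The bound \eqref{eq:xi} does not depend on the return channel, so it cannot tell whether this expense is necessary. Yet the return link is often the scarce resource, as when a satellite probes a small terminal. We therefore ask how much secrecy a return link of capacity $R$ can support, over all choices of probes and all interactive protocols.

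Our main result, Theorem \ref{T1}, gives the exact best ratio of secrecy rate to $R$, for public and for secure return links. For Gaussian probing, let Bob and Eve have signal-to-noise ratios (SNRs) $S_B<S_E$. With a public return link, every protocol satisfies
\begin{equation}\label{eq:headline}
R_{\rm key}\le\frac{S_B}{S_E-S_B}\,R,\qquad
R_{\rm message}\le\frac{S_B}{S_E}\,R,
\end{equation}
where the message goes from Bob to Alice. Neither constant can be lowered. Thus a 20 dB advantage for Eve makes each secret message bit cost at least 100 return bits. We also show that this penalty disappears, for keys, on a suitable \emph{noisy} return link.

The closest earlier results concern a fixed source. The one-way tradeoff between key rate and discussion rate is given in \cite{CN}, and for Gaussian sources in \cite{WO}. Liu, Cuff and Verd\'u studied its slope at zero \cite{LCV1}. They also characterized the key bits per interaction bit, for sources without an observation at Eve, through concave envelopes \cite{LCV2}. In our problem Alice designs the source, may give it memory, and may adapt it to Bob's replies, while Eve observes every probe.

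For channels, Ardestanizadeh et al.\ \cite{Ard} proved the bound $\max_{P_X}\min\{I(X;Y),I(X;Y|Z)+R\}$ for secure feedback. It is tight when Eve's output is a physically degraded version of Bob's. Against a stronger Eve with independent noise it tends to $\xi$ as $R\to0$, whereas our bound has the correct value and slope whenever $\Lambda<\infty$. Bounds for two noisy directions appear in \cite{HY,ASN}, and achievable rates of STEEP are optimized in \cite{YuHua}. Noisy feedback is known to help when it jams Eve's reception \cite{Lai}. Our return link does not interfere with the probes.

Section \ref{sec:model} gives the model, and Section \ref{sec:main} proves the general formula. Sections \ref{sec:analog} and \ref{sec:digital} treat analog and digital probing. Section \ref{sec:noisy} treats the noisy return link.

\section{Probing with a Limited Return Link}\label{sec:model}

All logarithms are natural, and all alphabets are standard Borel spaces. The probing channel is memoryless. On input $x$, it gives Bob $Y\sim W_B(\cdot|x)$ and, independently, gives Eve $Z\sim W_E(\cdot|x)$. Eve is passive. We write $\mu W$ for the output law of a channel $W$ with input law $\mu$, and $\mu\otimes W$ for the joint law.

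Alice and Bob have independent private randomness $\omega_A$ and $\omega_B$. A protocol is a finite sequence of steps, in any fixed order, of three kinds:
\begin{itemize}
\item Alice sends a probe $X_i$. There are $n$ such steps.
\item Alice sends a public forward message from a finite set of any size. We write $M$ for all these messages.
\item Bob sends $T_j$ over the return link, and Alice receives $F_j$. We write $T=(T_j)$ and $F=(F_j)$.
\end{itemize}
Each transmission is a function of the sender's randomness and earlier receptions. We consider three return links of rate $R>0$ per probe.
\begin{itemize}
\item \emph{Public:} $F_j=T_j\in\mathcal F_j$ with $\sum_j\log|\mathcal F_j|\le nR$. Eve sees $T$.
\item \emph{Secure:} the same, but Eve does not see $T$.
\item \emph{Noisy:} $F_j$ is $T_j$ plus independent $\CN(0,1)$ noise, with $\sum_j\E|T_j|^2\le nR$. The number of return steps is unrestricted, so the link has capacity $R$ per probe. Eve sees $T$ exactly.
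\end{itemize}
In each case
\begin{equation}\label{eq:budget}
\textstyle\sum_j I(T_j;F_j)\le nR.
\end{equation}

Eve's view $\mathcal E$ consists of $Z^n$, $M$ and her observation of the return link. At the end, Alice and Bob output $K_A$ and $K_B$ in a set $\mathcal K$ of size $\lceil e^{ns}\rceil$. The key rate $s$ is achievable if $\Pr(K_A\ne K_B)\to0$ and $(K_B,\mathcal E)$ approaches, in total variation, a uniform key independent of $\mathcal E$. The key capacities of the three links are $C_{\rm pub}(R)$, $C_{\rm sec}(R)$ and $C_{\rm noisy}(R)$.

The message capacity $C_{\rm msg}(R)$ is defined for the public link by requiring also that $K_B$ be a uniform component of $\omega_B$. This is the task of STEEP. Our converses use only Fano's inequality and weak secrecy, $H(K_B|\mathcal E)\ge ns-o(n)$.

One more class covers analog STEEP when Eve's return noise is no larger than Alice's. An \emph{exposed round trip} has all probes first, then all return steps, and no forward message. Its return channel is any memoryless channel satisfying \eqref{eq:budget}. Eve observes $T$ through a channel from whose output she can generate a variable with the same conditional law as $F$ given $T$.

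\section{Secret Bits per Return Bit}\label{sec:main}

For an input law $\mu$ and an arbitrary joint law $q$ of $(X,Y)$, define
\begin{align}
D_B&=D(q_Y\|\mu W_B),\notag\\
D_E&=D(q_XW_E\|\mu W_E),\label{eq:three}\\
c&=D(q\|q_X\otimes W_B).\notag
\end{align}
Let $\Lambda$ be the least $\lambda\ge1$ such that
\begin{equation}\label{eq:Lambda}
D_B\le D_E+\lambda c\quad\text{for all }\mu\text{ and }q,
\end{equation}
with $\Lambda=\infty$ if there is none. This definition involves one use of the channel and no auxiliary variables.

\begin{Theorem}\label{T1}
Consider any probing channel of Section \ref{sec:model}.

(a) If $\Lambda<\infty$, then for every $R>0$,
\begin{align}
C_{\rm pub}(R)&\le(\Lambda-1)R,\label{eq:pub}\\
C_{\rm msg}(R)&\le(1-1/\Lambda)R,\label{eq:msg}\\
\max\{C_{\rm sec}(R),C_{\rm noisy}(R)\}&\le\Lambda R.\label{eq:sec}
\end{align}
The bounds \eqref{eq:pub} and \eqref{eq:msg} also hold for exposed round trips.

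(b) For every $\Lambda\in[1,\infty]$, as $R\downarrow0$,
\begin{gather*}
C_{\rm pub}(R)/R\to\Lambda-1,\qquad C_{\rm sec}(R)/R\to\Lambda,\\
C_{\rm msg}(R)/R\to1-1/\Lambda .
\end{gather*}
These limits are approached with non-adaptive probes, one return message and no forward message.
\end{Theorem}

\subsection{Discussion of Theorem \ref{T1}}

The quantities in \eqref{eq:three} describe a scheme that we call flash probing. Alice sends blocks of $\ell$ probes. Nearly all are drawn from $\mu$, and a few hidden ones, the flashes, resemble $q_X$. Bob flags each block whose output resembles $q_Y$.

Locating a flagged block takes about $\ell D_B$ nats. Eve's observations save her about $\ell D_E$ nats. Alice knows where the flashes are, and needs at most about $\ell c$ nats. The best ratio of Eve's uncertainty to Alice's is therefore $\Lambda$, and a public link gives one unit of this ratio away. The theorem says that no amount of adaptation or discussion improves on this scheme.

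The case $c=0$ of \eqref{eq:Lambda} says that Eve's channel is less noisy than Bob's \cite{KM}. Thus $\Lambda$ measures how well this ordering withstands a change in the law of Bob's noise.

The bound \eqref{eq:sec} also applies to messages from Alice with secure feedback, which is the model of \cite{Ard}. If $W_B$ has positive capacity, the slope at $R=0$ in that model is exactly $\Lambda$. Indeed, for small $R$ our scheme leaves most probing slots idle, and these can carry a one-time-padded message.

\subsection{Proof of Theorem \ref{T1}}

For laws on $n$-letter alphabets, we define \eqref{eq:three} using $W_B^n$ and $W_E^n$. Steps 1--3 prove part (a), and Step 4 proves part (b).

\subsubsection{From one probe to $n$ probes}

\begin{Lemma}\label{L1}
If $\Lambda<\infty$, then $D_B\le D_E+\Lambda c$ for all $n$-letter laws $\mu$ and $q$.
\end{Lemma}

\begin{IEEEproof}
We use the telescoping argument familiar from less noisy channels \cite{KM,CK}. Let $p$ be the law of $(X^n,Y^n,Z^n)$ when the input has law $\mu$. Extend $q$ by drawing $Z^n$ from $W_E^n(\cdot|X^n)$, conditionally independently of $Y^n$. Let $d_i$ be the divergence of $q$ from $p$ on $(Y^i,Z_{i+1}^n)$. Then $d_0=D_E$ and $d_n=D_B$.

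Put $O_i=(Y^{i-1},Z_{i+1}^n)$. Under $p$, given $O_i$, the outputs $Y_i$ and $Z_i$ arise from $X_i$ through $W_B$ and $W_E$. Under $q$, the same holds for $Z_i$. Apply \eqref{eq:Lambda} to $p_{X_i|O_i}$ and $q_{X_iY_i|O_i}$, average over $q_{O_i}$, and add $D(q_{O_i}\|p_{O_i})$. This gives
\[
d_i\le d_{i-1}+\Lambda\,\E_qD\big(q_{Y_i|X_i,O_i}\|W_B(\cdot|X_i)\big).
\]
By convexity, conditioning on all of $X^n$ can only increase the last term. After that, $Z_{i+1}^n$ can be dropped by conditional independence. The resulting terms $\E_qD(q_{Y_i|X^n,Y^{i-1}}\|W_B(\cdot|X_i))$ sum to $c$ by the chain rule.
\end{IEEEproof}

\subsubsection{Analysis of the public link}

In Steps 2 and 3, $X,Y,Z$ denote the length-$n$ vectors.

\begin{Lemma}\label{L2}
Consider a protocol with a public link, or an exposed round trip. Put $K=K_B$ and $\eta=H(K|\omega_A,F)$. There is a random pair $(\mu,q)$ of $n$-letter laws such that the average of $q$ is the true law of $(X,Y)$, the quantities \eqref{eq:three} have finite means, and
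\begin{align}
H(K|\mathcal E)&\le\E[D_B-D_E-c]+\eta,\label{eq:L2a}\\
\E c&\le nR+\eta.\label{eq:L2b}
\end{align}
For message transmission, $\log|\mathcal K|$ may be subtracted from the right side of \eqref{eq:L2b}.
\end{Lemma}

\begin{IEEEproof}
First take the public link. Let $V=(M,F)$, and fix a value $v=(m,f)$ of positive probability.

Run Alice alone, feeding her the return messages $f$. Let $\nu_v$ be the law of her probe vector restricted to the event that she sends $m$. Let $\mu_v$ be $\nu_v$ normalized to a probability law. Run Bob alone, feeding him $y$ and $m$. Let $b_{v,k}(y)$ be the probability that he sends $f$ and outputs $k$.

The real protocol has transcript $v$ exactly when both separate runs agree with $v$. Hence
\begin{multline}\label{eq:factor}
\Pr(dx,dy,dz,v,k)\\
=\nu_v(dx)\,W_B^n(dy|x)\,W_E^n(dz|x)\,b_{v,k}(y).
\end{multline}
Note that $\mu_v$ is not the posterior law of $X$ given $v$, since it omits the evidence in Bob's replies. Define
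\begin{align*}
\alpha_{v,k}(x)&=\textstyle\int b_{v,k}(y)\,W_B^n(dy|x),\\
\beta_{v,k}(z)&=\E_{\mu_v\otimes W_E^n}[\alpha_{v,k}(X)\,|\,Z=z],
\end{align*}
and let $\alpha_v,\beta_v$ be their sums over $k$. Then $\Pr(k|v,z)=\beta_{v,k}(z)/\beta_v(z)$. Also $\Pr(f,k|\omega_A)=\alpha_{v,k}(x)$, where $m$ and $x$ are Alice's responses to $f$. Therefore
\begin{align}
-\E\log\alpha_{V,K}(X)&=H(F,K|\omega_A),\label{eq:alpha}\\
-\E\log\alpha_V(X)&=H(F|\omega_A).\notag
\end{align}

On the event $(V,K)=(v,k)$, take $\mu=\mu_v$ and let $q$ be the conditional law of $(X,Y)$. Put $\zeta=\int\alpha_{v,k}\,d\mu_v>0$. By \eqref{eq:factor}, the likelihood ratios in $D_B$, $D_E$ and $c$ are, respectively,
\[
b_{v,k}(y)/\zeta,\qquad \beta_{v,k}(z)/\zeta,\qquad b_{v,k}(y)/\alpha_{v,k}(x).
\]
Each of the three divergences is at most $\log(1/\zeta)$, and
\[
\E[D_B-D_E-c]=\E\log\frac{\alpha_{V,K}(X)}{\beta_{V,K}(Z)}.
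\]
It follows that
\begin{align*}
H(K|V,Z)&=\E\log\frac{\beta_V(Z)}{\beta_{V,K}(Z)}\\
&=\E[D_B-D_E-c]+\eta+\E\log\frac{\beta_V(Z)}{\alpha_V(X)}.
\end{align*}
The last term is non-positive by Jensen's inequality, because
\begin{align*}
\E\frac{\beta_V(Z)}{\alpha_V(X)}
&\le\sum_v\iint\beta_v(z)\,W_E^n(dz|x)\,\nu_v(dx)\\
&=\sum_v\int\alpha_v\,d\nu_v=1.
\end{align*}
This proves \eqref{eq:L2a}. By \eqref{eq:alpha},
\[
\E c=\E\log b_{V,K}(Y)+H(F|\omega_A)+\eta.
\]
Here $H(F|\omega_A)\le nR$ and $b_{v,k}\le1$. For a message, $b_{v,k}\le1/|\mathcal K|$. This proves both forms of \eqref{eq:L2b}.

Now take an exposed round trip. Since $K$ and $T$ are functions of $(Y,\omega_B)$, Eve's copy of $F$ has the same joint law with $(K,Z)$ as $F$ does. With $U=(K,F)$, we get
\[
H(K|\mathcal E)\le H(K|Z,F)\le I(U;X|Z)+\eta,
\]
where we used $\eta=H(K|X,F)$. Take $\mu=P_X$ and $q=P_{XY|U}$. The chain $U-Y-X-Z$ is Markov and $I(U;Y)\le nR+\log|\mathcal K|$, so
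\begin{align*}
I(U;X|Z)&=I(U;Y)-I(U;Z)-I(U;Y|X)\\
&=\E[D_B-D_E-c].
\end{align*}
By \eqref{eq:budget}, $I(F;Y,K|X)\le I(T;F)\le nR$. Thus $\E c=I(U;Y|X)\le nR+\eta$. A message is independent of $(X,Y)$, so in that case
\[
\E c=I(F;Y,K|X)-I(F;K|X)\le nR-\log|\mathcal K|+\eta.
\]
\end{IEEEproof}

Fano's inequality gives $\eta=o(n)$. Lemmas \ref{L1} and \ref{L2} then give $s\le(\Lambda-1)R$ for keys and $s\le(\Lambda-1)(R-s)$ for messages. These are \eqref{eq:pub} and \eqref{eq:msg}.

\subsubsection{Analysis of the secure and noisy links}

Let $K=K_A$, and discard Eve's observation of the return link. Secrecy and Fano's inequality give
\begin{equation}\label{eq:diff}
ns-o(n)\le I(K;Y,\omega_B|M)-I(K;Z|M).
\end{equation}
Let $\mu$ be the law of $X$ given $M$, and let $q$ be the law of $(X,Y,\omega_B)$ given $(M,K)$. Since $Z$ does not affect the protocol, it depends on the other variables only through $X$. Hence $I(K;Z|M)=\E D_E$. Also,
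\begin{align*}
I(K;Y,\omega_B|M)&\le\E D(q_{Y\omega_B}\|\mu W_B^n\times P_{\omega_B})\\
&\le\E D_B+\E D(q_{\omega_B|X,Y}\|P_{\omega_B}).
\end{align*}
By Lemma \ref{L1}, the chain rule and $\Lambda\ge1$, the right side of \eqref{eq:diff} is at most
\begin{multline}\label{eq:directed}
\Lambda\,\E D\big(q_{Y\omega_B|X}\|W_B^n(\cdot|X)\times P_{\omega_B}\big)\\
\le\Lambda\,\E D\big(P_{Y\omega_B|\omega_A,F}\|W_B^n(\cdot|X)\times P_{\omega_B}\big).
\end{multline}
The inequality holds by convexity, since $(\omega_A,F)$ determines $(X,M,K)$.

Write $p(f_j|t_j)$ for the density or mass function of the return channel. Given $\omega_A$, the law of $(\omega_B,Y,F)$ is $P_{\omega_B}\,W_B^n(dy|x)\prod_jp(f_j|t_j)$, with $x$ and $t_j$ prescribed by the protocol. The likelihood ratio on the right of \eqref{eq:directed} is therefore
\[
\prod_j\frac{p(F_j|T_j)}{p(F_j|\omega_A,F^{j-1})}.
\]
Its expected logarithm is
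\[
\sum_jI(T_j;F_j|\omega_A,F^{j-1})\le\sum_jI(T_j;F_j)\le nR.
\]
This proves \eqref{eq:sec}.

\subsubsection{Flash probing}

The use of rare signals and Stein's lemma follows Verd\'u's treatment of capacity per unit cost \cite{Verdu}. We need the two standard halves of that lemma, as $\ell\to\infty$:
\begin{itemize}
\item If $d<D(Q\|P)$, there are sets with $Q^\ell$-probability tending to one and $P^\ell$-probability at most $e^{-\ell d}$.
\item If $d>D(Q\|P)$, any sets with $P^\ell$-probability at most $e^{-\ell d+o(\ell)}$ have $Q^\ell$-probability tending to zero.
\end{itemize}

If $\Lambda=1$, part (b) follows from part (a) and from sending a key over the secure link. Otherwise fix $1<\lambda<\Lambda$ and a pair $(\mu,q)$ violating \eqref{eq:Lambda}. Choose finite numbers
\[
d_1<D_B,\quad d_2>D_E,\quad d_3>c\quad\text{with}\quad d_1-d_2>\lambda d_3.
\]
In particular, $d_1>d_3>0$. Take sets $\mathcal S$ of output blocks with $q_Y^\ell(\mathcal S)\to1$ and $(\mu W_B)^\ell(\mathcal S)\le e^{-\ell d_1}$. Put
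\[
\alpha(x)=W_B^\ell(\mathcal S|x),\qquad\mathcal G=\{x:\alpha(x)\ge e^{-\ell d_3}\}.
\]
The set $\mathcal G^c\times\mathcal S$ has probability at most $e^{-\ell d_3}$ under $(q_X\otimes W_B)^\ell$. Its $q^\ell$-probability therefore tends to zero, and so $q_X^\ell(\mathcal G)\to1$.

Let $w=\ell e^{-\ell d_1}$, and define the flash measure
\[
\nu(dx)=w\,\frac{1_{\mathcal G}(x)}{\alpha(x)}\,q_X^\ell(dx).
\]
Its mass $|\nu|$ is at most $\ell e^{-\ell(d_1-d_3)}$, which tends to zero. Alice draws a block from the mixture $\nu+(1-|\nu|)\mu^\ell$. Her observation $A$ is the block together with the component it came from. Bob sets $U=1$ if $Y^\ell\in\mathcal S$ and $U=0$ otherwise. Then $\Pr(U=1)\le2w$.

The binary entropy satisfies $h_2(t)\le t\log(e/t)$. Treating the two components separately gives
\begin{align}
H(U|A)&\le w(\ell d_3+1)+e^{-\ell d_1}(\ell d_1+1)\notag\\
&=w\ell\,(d_3+o(1)).\label{eq:HA}
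\end{align}
For Eve, let $\mathcal B=\{z:\Pr(U=1|z)>e^{-\ell(d_1-d_2)}\}$. Markov's inequality gives $\Pr(Z^\ell\in\mathcal B)\le2\ell e^{-\ell d_2}$. For large $\ell$, this implies $(\mu W_E)^\ell(\mathcal B)\le4\ell e^{-\ell d_2}$. Hence $(q_XW_E)^\ell(\mathcal B)\to0$. By conditional independence of the outputs,
\begin{align*}
\Pr(U=1,Z^\ell\notin\mathcal B)&\ge w\int_{\mathcal G}W_E^\ell(\mathcal B^c|x)\,q_X^\ell(dx)\\
&=w(1-o(1)).
\end{align*}
Keeping only this event in the conditional entropy yields
\begin{equation}\label{eq:HE}
H(U|Z^\ell)\ge w\ell\,(d_1-d_2-o(1)).
\end{equation}
By \eqref{eq:HA} and \eqref{eq:HE}, we can fix $\ell$ and a number $h>H(U|A)$ such that $H(U|Z^\ell)>\lambda h$.

Now repeat the block independently. By Slepian--Wolf coding, one return message of $h$ nats per block lets Alice recover all the flags. Privacy amplification \cite{AC,BBCM} then extracts a key at any rate per block below $H(U|Z^\ell)-h$ if this message is public, and below $H(U|Z^\ell)$ if it is secure.

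For $R\le h/\ell$, use a fraction $R\ell/h$ of the probes and send a fixed symbol in the rest. This gives $C_{\rm pub}(R)\ge(\lambda-1)R$ and $C_{\rm sec}(R)\ge\lambda R$. For a message, spend return rate $R/\lambda$ on a key of rate $(1-1/\lambda)R$, and use the remainder for the one-time-padded message. Letting $\lambda\uparrow\Lambda$ completes the proof.

\section{Analog Probing Channels}\label{sec:analog}

Consider the Gaussian channel of \cite{Hua} with fixed, nonzero, publicly known gains. After scaling, and matched filtering across Eve's antennas, it becomes
\begin{equation}\label{eq:gauss}
Y=X+N_B,\qquad Z=X+\sqrt\varepsilon\,N_E,\qquad\varepsilon=S_B/S_E.
\end{equation}
The noises are independent $\CN(0,1)$, and the probes satisfy $\sum_i\E|X_i|^2\le nS_B$. With $\phi=S_B/(1+S_E)$, the capacity \eqref{eq:xi} is $\xi=\log(1+\phi)$ \cite{WBS}. For $\varepsilon<1$, put $\kappa=\varepsilon/(1-\varepsilon)$ and
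\begin{align*}
\psi_L(R)&=\log\big(1+\phi(1-e^{-R})\big),\\
\psi_U(R)&=2\kappa(1-e^{-R})-\log\big(1+\kappa(1-e^{-R})\big).
\end{align*}

\begin{Theorem}\label{T2}
For the channel \eqref{eq:gauss},
\[
\Lambda=\frac{S_E}{S_E-S_B}\ \text{ if }S_E>S_B,\qquad\Lambda=\infty\ \text{ otherwise},
\]
and Theorem \ref{T1} holds under the power constraint. If $S_E>S_B$, then for every $R>0$,
\begin{gather}
\psi_L(R)\le C_{\rm pub}(R)\le\psi_U(R)\le\rho\,\psi_L(R),\label{eq:sandwich}\\
s_0\le C_{\rm msg}(R)\le\rho\,s_0,\label{eq:msgsandwich}
\end{gather}
where
\[
s_0=\log\frac{1+\phi}{1+\phi e^{-R}},\qquad
\rho=\frac{1+S_E}{S_E-S_B}\Big(1+\frac\kappa2\Big)^2.
\]
The upper bounds also hold for exposed round trips.
\end{Theorem}

\subsection{Discussion of Theorem \ref{T2}}

Theorems \ref{T1} and \ref{T2} give \eqref{eq:headline}. With independent Gaussian probes of power $S_B$ and one public message from Bob, the best key rate is $\psi_L$ \cite{WO}. Its slope at zero is $\phi$, which is less than $\varepsilon$ at every power. Flash probing has slope $\varepsilon/(1-\varepsilon)$. So the Gaussian scheme is strictly suboptimal at small $R$, by a factor that is unbounded as $S_E\downarrow S_B$.

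Against a much stronger Eve, the Gaussian scheme is nearly optimal at every $R$, since $\rho\to1$ as $(1+S_B)/S_E\to0$. For $S_B=10$ and $S_E=1000$, we have $\rho<1.022$. In this regime a public link recovers about the fraction $1-e^{-R}$ of $\xi$.

The value of $\Lambda$ extends to vector channels $Y=\mathbf Hx+N_B$ and $Z=\mathbf Gx+N_E$ with white unit noises. Let $\varepsilon\in(0,1)$ be the least number with $\|\mathbf Hx\|^2\le\varepsilon\|\mathbf Gx\|^2$ for all $x$. By applying $\mathbf H\mathbf G^+$ and adding noise, Eve can form $\mathbf Hx$ plus white noise of variance $\varepsilon$. This cannot increase $D_E$, so Lemma \ref{L3} below gives $\Lambda\le1/(1-\varepsilon)$. The example in the proof, taken along an extremal $x$, gives equality.

\subsection{Proof of Theorem \ref{T2}}

\subsubsection{A coupling inequality}

We use the sharpened Talagrand inequality of Bai, Wu and \"Ozg\"ur \cite[Theorems 2.1 and 2.3]{BWO}. In complex notation it reads as follows. Let $N\in\mathbb C^n$ have finite second moment and $h(N|X)=n\log(\pi e)-nt$. Then $(X,N)$ can be coupled with a vector $G\sim\CN(0,\mathbf I_n)$, independent of $X$, such that
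\begin{equation}\label{eq:BWO}
\E\,\mathrm{Re}\langle N,G\rangle\ge ne^{-t/2}.
\end{equation}
The smoothing of $G$ below is also from \cite{BWO}. The case $\tau=\sqrt\varepsilon$ of the resulting estimate is an entropy form of Borell's reverse hypercontractivity \cite{Borell}.

\begin{Lemma}\label{L3}
Let $\varepsilon<1$, and let $\mu,q$ be $n$-letter laws with $c<\infty$. Under $q$, put $N=Y-X$, $m=\E\|N\|^2/n$ and $t=\log(\pi e)-h(N|X)/n$. Then $c=n(m-1+t)$, and for $0\le\tau<1$,
\[
D_B\le D_E+c+n\,g_\tau(m,t),
\]
where
\[
g_\tau(m,t)=\kappa(m-1)+\log\frac{1-\varepsilon}{1-\tau^2}+\frac{2(\varepsilon-\sqrt\varepsilon\,\tau e^{-t/2})}{1-\varepsilon}.
\]
\end{Lemma}

\begin{IEEEproof}
Finite divergence from a Gaussian law implies that $m$ and $t$ are finite. The formula for $c$ follows from the Gaussian density.

Take $G$ from \eqref{eq:BWO} and an independent $G'\sim\CN(0,\mathbf I_n)$. Set
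\[
\Xi=\tau G+\sqrt{1-\tau^2}\,G',\qquad Z=X+\sqrt\varepsilon\,\Xi.
\]
Then $Z$ has law $q_XW_E^n$, and
\[
I(N;\Xi|X)\le I(G;\Xi)=-n\log(1-\tau^2).
\]
The kernel $z\mapsto\CN(z,(1-\varepsilon)\mathbf I_n)$ maps $\mu W_E^n$ to $\mu W_B^n$. Data processing, the chain rule and convexity give
\[
D_B\le D_E+\E D\big(P_{Y|X,Z}\|\CN(Z,(1-\varepsilon)\mathbf I_n)\big).
\]
The last term equals
\[
-h(N|X,\Xi)+n\log(\pi(1-\varepsilon))+\frac{\E\|N-\sqrt\varepsilon\,\Xi\|^2}{1-\varepsilon}.
\]
By \eqref{eq:BWO}, this is at most
\[
n\Big[t-1+\log\frac{1-\varepsilon}{1-\tau^2}+\frac{m+\varepsilon-2\sqrt\varepsilon\,\tau e^{-t/2}}{1-\varepsilon}\Big],
\]
which equals $c+n\,g_\tau(m,t)$.
\end{IEEEproof}

\subsubsection{The value of $\Lambda$}

Let $\varepsilon<1$. For $\tau=\sqrt\varepsilon$,
\[
g_\tau=\kappa(m-1)+2\kappa(1-e^{-t/2})\le\kappa(m-1+t).
\]
Hence $\Lambda\le1+\kappa=1/(1-\varepsilon)$.

For the lower bound, let $\mu$ be the point mass at $0$. Under $q$, let $X=b\ne0$ and $Y\sim\CN((1+u)b,1)$ with $u>0$. Then
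\[
\frac{D_B-D_E}{c}=\frac{(1+u)^2-1/\varepsilon}{u^2}.
\]
If $\varepsilon<1$, the choice $1+u=1/\varepsilon$ gives $1/(1-\varepsilon)$. If $\varepsilon\ge1$, the ratio diverges as $u\downarrow0$. Flash probing with this pair uses only the symbols $0$ and $b$. Choosing $|b|^2\le S_B$ meets the power constraint.

\subsubsection{Bounds at every return rate}

Apply Lemma \ref{L3} to the random pair of Lemma \ref{L2}. The average of $q$ is the true law, under which $Y-X\sim\CN(0,\mathbf I_n)$. Therefore $\E m=1$, and $\bar t=\E t=\E c/n\ge0$.

The function $g_\tau$ is concave in $(m,t)$. Taking $\tau=\sqrt\varepsilon\,e^{-\bar t/2}$ gives
\[
\E[D_B-D_E-c]\le n\,g_\tau(1,\bar t)=n\,\psi_U(\bar t).
\]
Since $\psi_U$ is continuous and increasing, Lemma \ref{L2} yields $s\le\psi_U(R)$ for keys and $s\le\psi_U(R-s)$ for messages.

For achievability, take $X\sim\CN(0,S_B)$, and let $U$ be $Y$ plus independent Gaussian noise of variance $1/(e^R-1)$. One public message of rate $I(U;Y|X)=R$ gives the key rate $I(U;X)-I(U;Z)=\psi_L(R)$ \cite{CN,WO}. The number $s_0$ solves $s_0=\psi_L(R-s_0)$, so it is an achievable message rate with a one-time pad.

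Finally, put $r=1-e^{-R}$. For $x\ge0$, we have $\log(1+x)\ge x-x^2/2$ and $\log(1+x)\ge x/(1+x/2)$. As $\phi\le\kappa$, these give
\[
\psi_U(R)\le\kappa r(1+\kappa/2),\qquad\psi_L(R)\ge\frac{\phi r}{1+\kappa/2}.
\]
This proves \eqref{eq:sandwich}. Any achievable message rate $s\ge s_0$ satisfies $s\le\rho\,\psi_L(R-s)\le\rho\,s_0$, which proves \eqref{eq:msgsandwich}.

\section{Digital Probing Channels}\label{sec:digital}

Bit errors and recognizable losses behave very differently.

\begin{Corollary}
(a) For binary symmetric channels with error rates $0<P_E<P_B<1/2$, the limit of $C_{\rm pub}(R)/R$ as $R\downarrow0$ is positive and finite.

(b) For binary erasure channels with erasure rates $e_B,e_E\in(0,1)$, we have $C_{\rm pub}(R)/R\to\infty$ and $C_{\rm msg}(R)/R\to1$, even if $e_E<e_B$.
\end{Corollary}

\begin{IEEEproof}
(a) Uniform probes with $U=Y$ have $H(U|Z)>H(U|X)$, so the limit is positive.

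For finiteness, write $W_B$ as $W_E$ followed by a binary symmetric channel $W'$ with error rate $v\in(0,1/2)$. As in Lemma \ref{L3}, for any coupling of $q(\cdot|x)$ with $W_E(\cdot|x)$,
\[
D_B\le D_E+\E D\big(P_{Y|X,Z}\|W'(\cdot|Z)\big).
\]
Fix $x$, and put $\delta(y)=q(y|x)-W_B(y|x)$ and $c_x=D(q(\cdot|x)\|W_B(\cdot|x))$. Pinsker's inequality gives $c_x\ge2\delta(0)^2$.

If $|\delta(0)|\le v$, draw $Y$ from $W'(\cdot|z)+\delta$. The $\chi^2$ bound makes the divergence at most $2\delta(0)^2/v\le c_x/v$. Otherwise draw $Y$ independently of $Z$. The divergence is then at most $\log(1/v)\le c_x\log(1/v)/(2v^2)$. Thus $\Lambda<\infty$.

(b) Let $X=Y=1$ under $q$, and let $\mu(1)=u$. Then $c=-\log(1-e_B)$ and $D_B-D_E=c+e_E\log(1/u)$. Letting $u\downarrow0$ gives $\Lambda=\infty$.
\end{IEEEproof}

\section{Echoing over a Noisy Return Link}\label{sec:noisy}

Channel coding turns the noisy link into a public link of the same rate. Since Eve sees the input of the noisy link exactly, one might expect this conversion to lose nothing. It can in fact lose almost everything.

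\begin{Theorem}\label{T3}
For any probing channel of Section \ref{sec:model}, or for \eqref{eq:gauss} with its power constraint, and for every $R>0$,
\[
\min\{R,\xi\}\le C_{\rm noisy}(R)\le\min\{\Lambda R,\xi\}.
\]
In particular, $C_{\rm noisy}(R)=\xi$ whenever $R\ge\xi$. Here the return bandwidth and the forward discussion are unlimited.
\end{Theorem}

\subsection{Discussion of Theorem \ref{T3}}

Take Gaussian probing with $S_E>S_B$ and $R=\xi$. The noisy link gives the key rate $\xi$, whereas a public link gives at most $\kappa\xi$. The ratio is at least $S_E/S_B-1$, which is unbounded. By Theorem \ref{T1}, an exposed round trip cannot obtain this gain.

Our scheme adds a third transmission. Bob sends a pulse in one of many slots, and Alice does not try to decode it. She copies her noisy samples into one column of a large table, fills the rest with fresh noise, and publishes the large entries. Bob knows which row to read. Eve has too many candidate rows to detect the pulse. Hiding data among chaff in this way recalls the fuzzy vault \cite{JS}, and the secrecy proof is a resolvability argument \cite{HV}.

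The numbers of slots and of table entries are exponential in $n$, so the scheme is not practical as it stands.

\subsection{Proof of Theorem \ref{T3}}

\subsubsection{Upper bounds}

The bound $\Lambda R$ is \eqref{eq:sec}. For the bound $\xi$, regard each $T_j$ as a public message and the return noise as part of $\omega_A$. The protocol then uses only public discussion, and the converse of \cite{Maurer,AC} applies (see \cite{WBS} for the power constraint). Specifically, the mutual information between the users' views given Eve's view starts at zero. A public message does not increase it, and the $i$th probe increases it by at most $I(X_i;Y_i|Z_i)$.

\subsubsection{The scheme}

Fix $0<s<s'<\min\{R,\xi\}$. Choose an admissible input law and a finite quantization $\hat Y$ of $Y$ such that
\[
\Delta=I(X;\hat Y|Z)=H(\hat Y|Z)-H(\hat Y|X)>s'.
\]
Put $H=H(\hat Y|X)$, and choose $\delta>0$ with $s'<\Delta-4\delta$.

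Alice sends $n$ independent probes, and Bob forms $U=\hat Y^n$. Alice's list
\[
\mathcal L=\{u:\Pr(u|X^n)\ge e^{-n(H+\delta)}\}
\]
has at most $e^{n(H+\delta)}$ members, and contains $U$ with probability tending to one.

Let $g$ map the values of $U$ to $J=\lceil e^{n(H+2\delta)}\rceil$ slots. Let $\mathcal L'$ consist of the members of $\mathcal L$ that share their slot with no other member. For a uniformly random map, $\Pr(U\in\mathcal L\setminus\mathcal L')\le e^{-n\delta}$. We can therefore fix a public $g$ with $\Pr(U\in\mathcal L')\to1$.

Bob sends amplitude $\sqrt{ns'}$ in slot $g(U)$ and zero in the other slots. This meets the energy constraint. The samples $\sqrt2\,\mathrm{Re}\,F_j$ are independent standard normal variables, except that $a=\sqrt{2ns'}$ is added in slot $g(U)$.

Alice chooses her key $K$ uniformly from $\mathcal K$. She builds a table $\Theta(u,k)$, with a row for every value of $U$ and a column for every key, by setting
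\[
\Theta(u,K)=\sqrt2\,\mathrm{Re}\,F_{g(u)}\quad\text{for }u\in\mathcal L'.
\]
All other entries are fresh standard normal variables. With $\tau=n^{1/4}$, she publishes the set $\{(u,k):\Theta(u,k)>a-\tau\}$. Bob outputs $k$ if $(U,k)$ is the only published pair in row $U$, and a fixed key otherwise.

\subsubsection{Reliability}

Condition on $(X^n,Y^n,Z^n,K)$ with $U\in\mathcal L'$. Since $g$ is injective on $\mathcal L'$, the table consists of independent standard normal entries, with $a$ added at $(U,K)$. This law depends only on $(U,K)$. At a cost of $o(1)$ in total variation, we may assume that the table always has this law.

Let $Q$ denote the standard normal tail. For large $n$, Bob errs with probability at most
\[
Q(\tau)+|\mathcal K|e^{-(a-\tau)^2/2}\le Q(\tau)+2e^{-n(s'-s)+a\tau},
\]
which tends to zero because $a\tau=o(n)$.

\subsubsection{Secrecy}

Give Eve the whole table, along with $Z^n$ and $g(U)$. Let $p(u)=\Pr(u|Z^n,g(U))$. With probability tending to one,
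\[
\Pr(U|Z^n)\le e^{-n(H+\Delta-\delta)},\quad
\Pr(g(U)|Z^n)\ge e^{-n\delta}/J.
\]
Call a row light if $p(u)\le2e^{-n(\Delta-4\delta)}$. By the last display, the total $p$-mass $\theta$ of the other rows satisfies $\E\theta\to0$.

Let $P_0$ be the law of a table of pure standard normal noise, and let $\E_0$ be its expectation. Given $Z^n$, $g(U)$ and $K=k$, the table has density
\[
L=\sum_up(u)\,e^{a\Theta(u,k)-a^2/2}
\]
with respect to $P_0$. Let $\tilde L\le L$ retain only the light rows with $\Theta(u,k)\le a+\tau$. Under $P_0$, the terms are independent, and
\begin{align*}
\E_0\tilde L&=(1-\theta)(1-Q(\tau)),\\
\mathrm{Var}_0\tilde L&\le e^{a^2/2+a\tau}\sum_{u\ \rm light}p(u)^2
\le2e^{-n(\Delta-4\delta-s')+a\tau}.
\end{align*}
The total variation distance of the table from $P_0$ is thus
\[
\E_0(1-L)^+\le\E_0|1-\tilde L|\le\theta+Q(\tau)+\sqrt{\mathrm{Var}_0\tilde L}.
\]
Its mean tends to zero, uniformly in $k$. Since $K$ is uniform and independent of $(Z^n,g(U))$, it is asymptotically independent of Eve's whole view. Hence $s$ is achievable, which proves the theorem.

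\section{Conclusion}

For memoryless probing with independent noises, one single-letter constant determines the secrecy obtainable per public or secure return bit. One round trip with flash probing approaches this value, and interaction cannot exceed it. For Gaussian probing with a stronger Eve, a secret message bit costs $S_E/S_B$ public return bits at best. A noisy return link of unlimited bandwidth avoids this cost for keys, at the price of a long forward message. The exact capacities at a fixed positive $R$ remain open in general, as does the noisy link with limited bandwidth and limited forward discussion.

\end{document}
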